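\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\rmax}{\rho_{max}}

\title{An Averaging Proof of Prescribed Performance\\
for Signal Temporal Logic Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindemann, Verginis, and Dimarogonas proved that a continuous feedback law
keeps the robustness of a non-temporal signal temporal logic formula inside a
prescribed funnel. Their theorem concerns fully actuated control-affine systems
with bounded noise, a smooth concave robustness function whose positivity set
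is bounded, and a funnel that contains the initial robustness and has a
positive upper boundary below the optimum. We give a short proof under the same
hypotheses. Along every solution, the transformed error is a weighted average
of its initial value and the past values of a bounded signal. This identity
replaces the Lyapunov or boundary-crossing argument. Satisfaction of feasible
atomic and sequential formulas follows, the latter by finite induction. We also
correct the upper robustness bound originally stated for sequential formulas.
\end{abstract}

\section{Introduction}

Signal temporal logic (STL) \cite{maler} expresses tasks with deadlines, such
as reaching a region within a time window. Its robust semantics \cite{donze}
assign to each trajectory a number that is positive only if the task is
fulfilled. Prescribed performance control (PPC) \cite{ppc08,ppc14}, like funnel
control \cite{ilchmann}, confines an error between time-varying boundaries by a
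feedback that grows without bound near them.

Lindemann, Verginis, and Dimarogonas \cite{lvd} joined the two subjects by
imposing a funnel on the robustness itself; see also \cite{nahs}. Their main
theorem \cite[Theorem 1]{lvd} says that the closed-loop solution exists for all
time, stays in the funnel, and has bounded state and input. Their results on
temporal formulas rest on it.

The proof in \cite{lvd} appends the normalized error to the state, estimates
the derivative of a quadratic Lyapunov function of the transformed error, and
builds a compact subset of the enlarged domain. Quadratic functions of the
transformed error are also used for related controllers in
\cite{mehdifar,liu}, and PPC is interpreted through reciprocal barrier
functions in \cite{namerikawa}. Two other arguments are close to our subject,
although they concern different feedback laws. Varnai and Dimarogonas
\cite{varnai} obtain a one-sided STL bound from Nagumo's theorem, and treat
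boundedness of the state as a separate hypothesis. Lanza et al.\
\cite[Corollary 1]{lanza} give a short proof for a funnel controller: they
choose an inner funnel, take the last time at which it is crossed, and reach a
contradiction. These arguments share a step in which a derivative is shown to
have the right sign near the boundary, and invariance is deduced from that
sign.

In this paper that step is removed. The law of \cite{lvd} is linear in the
transformed error $\epsilon$, so along a solution
\[
\dot\epsilon=\kappa(t)\,\big(\eta(t)-\epsilon\big)
\]
with $\kappa>0$ and $\eta$ bounded. Solving this equation exhibits
$\epsilon(t)$ as an average of $\epsilon(0)$ and the values of $\eta$. No
Lyapunov function, crossing time, or invariance theorem is needed, and the two
funnel boundaries are handled at once. The only result on differential
equations that we import is local existence and uniqueness.

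The setting, the controller, the chain rule for $\epsilon$, and the use of
concavity to exclude critical points are taken from \cite{lvd}. Integrating
factors are classical, and $\eta$ is an analogue of Utkin's equivalent control
\cite{utkin}. Our contribution is to combine them into a direct proof.

Section~\ref{sec:prelim} collects preliminaries, and
Section~\ref{sec:problem} states the assumptions and the problem.
Section~\ref{sec:atomic} proves the main theorem and applies it to atomic
formulas. Section~\ref{sec:seq} treats sequential formulas, for which the upper
bound of \cite[Theorem 3]{lvd} has to be weakened. Section~\ref{sec:example}
shows why, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and gradients are columns.

\subsection{Signals and Systems}

The system is
\begin{equation}\label{eq:sys}
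\dot\x=f(\x)+g(\x)\bu+\w,\qquad \x(0)=\x_0\in\R^n,
\end{equation}
where the noise $\w$ is a measurable signal with values in a bounded set
$\mathcal W$. Solutions are locally absolutely continuous, and differential
equations hold almost everywhere.

\begin{assumption}\label{as:sys}
Both $f$ and $g$ are locally Lipschitz, and $g(\x)g^T(\x)$ is positive definite
at every $\x$.
\end{assumption}

We use the local Picard--Lindel\"of theorem in the following form
\cite[Section I.5]{hale}. Let $\Omega$ be relatively open in
$\R^n\times\R_{\ge0}$ and let $H:\Omega\to\R^n$ be locally Lipschitz. From each
point of $\Omega$, the equation $\dot\x=H(\x,t)+\w(t)$ has a solution with
graph in $\Omega$ on some forward time interval. Two such solutions agree as
long as both are defined.

\subsection{Signal Temporal Logic}

A predicate $\mu$ stands for an inequality $h(\x)\ge0$. A non-temporal formula
$\psi$ is a conjunction of predicates, negated predicates, and the constant
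$\top$. As in \cite{lvd}, its robustness $\rho^\psi(\x)$ is defined by
$\rho^\top:=\infty$, $\rho^\mu:=h$, $\rho^{\neg\mu}:=-h$, and
\[
\rho^{\psi_1\wedge\psi_2}:=-\ln\big(e^{-\rho^{\psi_1}}+e^{-\rho^{\psi_2}}\big).
\]
For a signal $\x$, put $\rho^\psi(\x,t):=\rho^\psi(\x(t))$. The operators
\emph{eventually} and \emph{always} are evaluated by
\begin{align*}
\rho^{F_{[a,b]}\varphi}(\x,t)&:=\sup_{s\in t+[a,b]}\rho^\varphi(\x,s),\\
\rho^{G_{[a,b]}\varphi}(\x,t)&:=\inf_{s\in t+[a,b]}\rho^\varphi(\x,s),
\end{align*}
where $0\le a<\infty$ and $a\le b\le\infty$. A conjunction with a temporal
operand is evaluated by the minimum. The smooth conjunction never exceeds the
minimum, so positive robustness implies satisfaction \cite{donze}.

\subsection{Prescribed Performance Control}

The width of the funnel is the performance function
\[
\gamma(t):=(\gamma_0-\gamma_\infty)e^{-lt}+\gamma_\infty,\quad
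\gamma_0\ge\gamma_\infty>0,\quad l\ge0 .
\]
The transformation function is
\[
S:(-1,0)\to\R,\qquad S(\xi):=\ln\Big(-\frac{\xi+1}{\xi}\Big).
\]
It is smooth, $S'>0$, and $S^{-1}(\epsilon)=-1/(1+e^{\epsilon})$.

\section{STL Tasks as Funnel Constraints}\label{sec:problem}

An \emph{atomic} formula is $\phi=G_{[a,b]}\psi$ or $\phi=F_{[a,b]}\psi$. A
\emph{sequential} formula $\theta$ has one of the forms
\begin{align*}
\theta^{s_1}&=\phi_1\wedge\dots\wedge\phi_N,\qquad b_q\le a_{q+1}\ \ (q<N),\\
\theta^{s_2}&=F_{[a_1,b_1]}\big(\psi_1\wedge
F_{[a_2,b_2]}(\psi_2\wedge\dots\wedge\phi_N)\big),
\end{align*}
where $\phi_q$ is atomic with interval $[a_q,b_q]$ and non-temporal part
$\psi_q$. In the second form we put $\phi_q:=F_{[a_q,b_q]}\psi_q$ for $q<N$.
The following is assumed of every non-temporal part $\psi$.

\begin{assumption}\label{as:rho}
The function $\rho^\psi:\R^n\to\R$ is concave and has a locally Lipschitz
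gradient. The set $\{\x:\rho^\psi(\x)>0\}$ is bounded, and
$\rho^\psi_{opt}:=\sup_{\x}\rho^\psi(\x)>0$.
\end{assumption}

\begin{remark}
This collects Assumptions 2--4 of \cite{lvd} in the form in which they are used
there. Step A of the proof in \cite{lvd} takes the gradient to be locally
Lipschitz, and takes well-posedness of $\psi$ to mean boundedness, in line with
\cite[Remark 2]{lvd}.
\end{remark}

Fix $\psi$ and abbreviate $\rho:=\rho^\psi$. For a level $\rmax>0$, the funnel
constraint is
\begin{equation}\label{eq:funnel}
\rmax-\gamma(t)<\rho(\x(t))<\rmax .
\end{equation}
The normalized and transformed errors are
\[
\xi(\x,t):=\frac{\rho(\x)-\rmax}{\gamma(t)},\qquad
\epsilon(\x,t):=S\big(\xi(\x,t)\big).
\]
Thus \eqref{eq:funnel} says that $(\x(t),t)$ lies in the relatively open set
\[
\Omega:=\{(\x,t): t\ge0,\ -1<\xi(\x,t)<0\}.
\]
Along a solution we write $\xi(t)$, $\epsilon(t)$, and so on.

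\begin{problem}[\cite{lvd}]
Find a piecewise continuous feedback for \eqref{eq:sys} under which
$r<\rho^\theta(\x,0)<\rmax$, where $r\ge0$.
\end{problem}

\section{Feedback for Atomic Formulas}\label{sec:atomic}

The control law of \cite{lvd}, defined on $\Omega$, is
\begin{equation}\label{eq:law}
\bu(\x,t):=-\epsilon(\x,t)\,\bv(\x),\quad \bv(\x):=g^T(\x)\nabla\rho(\x).
\end{equation}
We first prove the main theorem and then choose $\gamma$.

\begin{theorem}[{\cite[Theorem 1]{lvd}}]\label{th:main}
Let Assumptions \ref{as:sys} and \ref{as:rho} hold, let
$\max(0,\rho(\x_0))<\rmax<\rho^\psi_{opt}$, and let $\xi(\x_0,0)\in(-1,0)$.
Then \eqref{eq:sys} with \eqref{eq:law} has a unique solution on $\R_{\ge0}$.
It satisfies \eqref{eq:funnel} for all $t\ge0$, and $\x$, $\xi$, $\epsilon$,
and $\bu$ are continuous and bounded. Moreover, there is a $\delta>0$,
independent of the noise signal, such that
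\begin{equation}\label{eq:margin}
-1+\delta\le\xi(t)\le-\delta\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Step A defines a bounded function $\eta$, Step B writes $\epsilon$ as an
average, and Step C extends the solution.

\emph{Step A.} All states occurring in $\Omega$ lie in the closed set
$K:=\{\x:\rmax-\gamma_0\le\rho(\x)\le\rmax\}$. Pick $\bar\x$ with
$\rho(\bar\x)>\rmax$ and put $s:=\rmax/(\rmax+\gamma_0)$. For $\x\in K$,
concavity gives
\begin{align*}
\rho\big((1-s)\bar\x+s\x\big)&\ge\rmax-s\gamma_0>0,\\
\nabla\rho(\x)^T(\bar\x-\x)&\ge\rho(\bar\x)-\rho(\x)>0 .
\end{align*}
By the first line, $(1-s)\bar\x+sK$ is bounded, so $K$ is compact. By the
second line and $gg^T>0$, the continuous function $\bv$ has no zero on $K$.
Since $\xi$, $\dot\gamma$, and $\mathcal W$ are bounded,
\[
\eta:=\frac{\nabla\rho^T(f+\w)-\xi\dot\gamma}{\|\bv\|^2}
\]
is bounded on $\Omega\times\mathcal W$. Let $L$ bound both $|\eta|$ and
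$|\epsilon(\x_0,0)|$.

\emph{Step B.} The closed loop is locally Lipschitz on $\Omega$, apart from the
additive noise. Let $[0,\tau)$ be the union of the intervals on which its local
solution from $(\x_0,0)$ exists. On this interval,
$\gamma\dot\xi=\nabla\rho^T\dot\x-\xi\dot\gamma=\|\bv\|^2(\eta-\epsilon)$, so
\[
\dot\epsilon=\kappa\,(\eta-\epsilon),\qquad
\kappa:=S'(\xi)\|\bv\|^2/\gamma>0 .
\]
The function $\kappa$ is continuous in $t$. With $m(t):=\exp\int_0^t\kappa$,
the equation reads $\frac{d}{dt}(m\epsilon)=\dot m\eta$, that is,
\begin{equation}\label{eq:avg}
\boxed{\ \epsilon(t)=
\frac{\epsilon(0)+\int_0^t\dot m(\sigma)\,\eta(\sigma)\,d\sigma}
{1+\int_0^t\dot m(\sigma)\,d\sigma}\ }
\end{equation}
As $\dot m>0$, this is a weighted average of numbers in $[-L,L]$. Hence
$|\epsilon|\le L$ on $[0,\tau)$, which is \eqref{eq:margin} with
$\delta:=1/(1+e^L)$.

\emph{Step C.} Since $\x\in K$ and $|\epsilon|\le L$, the input
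$\bu=-\epsilon\bv$ is bounded, and so is $\dot\x$. If $\tau$ were finite,
$\x(t)$ would have a limit $\x_\tau$ as $t\to\tau$. By \eqref{eq:margin},
$(\x_\tau,\tau)\in\Omega$, and the local solution from this point would extend
$\x$ beyond $\tau$. Thus $\tau=\infty$. Finally, $\xi$, $\epsilon$, and $\bu$
are continuous on $\Omega$, hence along the solution.
\end{proof}

\begin{remark}
The number $\eta$ is the value of $\epsilon$ that would hold $\xi$ constant.
The singularity of $S'$ at the funnel boundaries enters only through the
weights in \eqref{eq:avg}, and an average is bounded whatever its positive
weights are. This is why no estimate of $\kappa$ is needed.
\end{remark}

We now turn to an atomic formula $\phi$. Let $t_*:=a$ if $\phi=G_{[a,b]}\psi$,
and let $t_*$ be any finite time in $[a,b]$ if $\phi=F_{[a,b]}\psi$. Given
$r\in[0,\rmax)$, we ask that
\begin{equation}\label{eq:design}
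\gamma_0>\rmax-\rho(\x_0),\qquad \gamma(t_*)\le\rmax-r .
\end{equation}
Following \cite{lvd}, call $\phi$ \emph{feasible} if $t_*>0$ or $\rho(\x_0)>r$.
Then \eqref{eq:design} can be met as follows. Take
$\gamma_0>\rmax-\rho(\x_0)$, with $\gamma_0\le\rmax-r$ if $t_*=0$. If
$\gamma_0\le\rmax-r$, any $\gamma_\infty\in(0,\gamma_0]$ and $l\ge0$ will do.
Otherwise take $\gamma_\infty\in(0,\rmax-r)$ and
\[
l:=\frac1{t_*}\ln\frac{\gamma_0-\gamma_\infty}{\rmax-r-\gamma_\infty},
\]
which gives $\gamma(t_*)=\rmax-r$. These are the rules (21)--(23) of
\cite{lvd}, omitting the endpoint at which their formula for $l$ is undefined.

\begin{theorem}[{\cite[Theorem 2]{lvd}}]\label{th:atomic}
Let Assumptions \ref{as:sys} and \ref{as:rho} hold, let
$\max(0,\rho(\x_0))<\rmax<\rho^\psi_{opt}$ and $0\le r<\rmax$, and let $\gamma$
satisfy \eqref{eq:design}. Then \eqref{eq:law} yields
$r<\rho^\phi(\x,0)<\rmax$.
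\end{theorem}

\begin{proof}
The first condition in \eqref{eq:design} gives $\xi(\x_0,0)\in(-1,0)$, so
Theorem~\ref{th:main} applies. Put $c:=\delta\gamma_\infty>0$. Since $\gamma$
is non-increasing, \eqref{eq:margin} and \eqref{eq:design} give
\begin{equation}\label{eq:bounds}
\begin{aligned}
\rho(\x(t))&\le\rmax-c&&\text{for }t\ge0,\\
\rho(\x(t))&\ge r+c&&\text{for }t\ge t_* .
\end{aligned}
\end{equation}
Take the infimum over $[a,b]$ for $G$, where $t_*=a$, and the supremum for $F$,
where $t_*\in[a,b]$.
\end{proof}

\section{Switching for Sequential Formulas}\label{sec:seq}

In \cite{lvd} the formulas $\phi_1,\dots,\phi_N$ are served in turn by a hybrid
system. We describe its switching rule directly.

Stage $q$ begins at time $\Delta_q$, with $\Delta_1:=0$. Its time window is
$o_q+[a_q,b_q]$, where $o_q:=0$ for $\theta^{s_1}$ and $o_q:=\Delta_q$ for
$\theta^{s_2}$. Choose $t_{q,*}$ for $\phi_q$ as in Section~\ref{sec:atomic},
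and put $T_q:=o_q+t_{q,*}$. At time $\Delta_q$, choose $\rho_{q,max}$, $r_q$,
and $\gamma_q$ as in Theorem~\ref{th:atomic}, with $\x(\Delta_q)$ and
$T_q-\Delta_q$ in place of $\x_0$ and $t_*$. This is possible if the stage is
\emph{feasible}, meaning that $T_q>\Delta_q$ or
$\rho^{\psi_q}(\x(\Delta_q))>r_q$. Apply \eqref{eq:law} for $\psi_q$ with the
clock $t-\Delta_q$. For $q<N$, the stage ends
\begin{itemize}
\item at $\Delta_{q+1}:=o_q+b_q$, if $\phi_q$ is an always-formula;
\item at any time $\Delta_{q+1}\in[o_q+a_q,T_q]$ with
$\rho^{\psi_q}(\x(\Delta_{q+1}))>r_q$, if $\phi_q$ is an eventually-formula.
\end{itemize}
We leave the last law running and put $\Delta_{N+1}:=\infty$. (In \cite{lvd}
its clock is restarted once $\theta$ has been fulfilled.)

\begin{theorem}\label{th:seq}
Let Assumptions \ref{as:sys} and \ref{as:rho} hold and let every stage be
feasible. Then the strategy is well defined, its input is piecewise continuous
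and bounded, and
\[
\min_q r_q<\rho^\theta(\x,0)<\max_q\rho_{q,max}.
\]
In particular, $\x$ satisfies $\theta$.
\end{theorem}

\begin{proof}
Suppose that stage $q$ begins at a finite time $\Delta_q\le o_q+a_q$, as is
true for $q=1$. Theorem~\ref{th:main} applies to this stage. By
\eqref{eq:bounds}, there is a $c_q>0$ such that, during the stage,
\begin{equation}\label{eq:stage}
\begin{aligned}
\rho^{\psi_q}(\x(t))&\le\rho_{q,max}-c_q,\\
\rho^{\psi_q}(\x(t))&\ge r_q+c_q\quad\text{if }t\ge T_q .
\end{aligned}
\end{equation}
An eventually-stage with $q<N$ can therefore end at $T_q$ if it has not ended
before. So for $q<N$ the time $\Delta_{q+1}$ is finite and lies in
$o_q+[a_q,b_q]$. It satisfies $\Delta_{q+1}\le o_{q+1}+a_{q+1}$, because
$b_q\le a_{q+1}$ for $\theta^{s_1}$ and $o_{q+1}=\Delta_{q+1}$ for
$\theta^{s_2}$. By induction all $N$ stages are well defined. On each of them
the input is continuous and bounded.

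By \eqref{eq:stage} and the switching rule, $\rho^{\phi_q}(\x,o_q)>r_q$ for
every $q$. This is the lower bound for $\theta^{s_1}$. For $\theta^{s_2}$,
evaluate the first $N-1$ suprema at $\Delta_2,\dots,\Delta_N$, and use
$\rho^{\psi_q}(\x(\Delta_{q+1}))>r_q$ for $q<N$ together with
$\rho^{\phi_N}(\x,\Delta_N)>r_N$.

For the upper bound, replace every $G$ by $F$, which cannot decrease the
robustness. In both forms of $\theta$ the evaluation times are ordered, so
\[
\rho^\theta(\x,0)\le\sup_{0\le t_1\le\dots\le t_N}\ \min_q\rho^{\psi_q}(\x(t_q)).
\]
Given such times, let $q$ be the first index with $t_q\le\Delta_{q+1}$. Then
$t_q\ge\Delta_q$, so the first line of \eqref{eq:stage} holds at $t_q$. The
supremum is thus at most $\max_q(\rho_{q,max}-c_q)$.
\end{proof}

\begin{remark}
The lower bound and the satisfaction of $\theta$ are as in
\cite[Theorem 3]{lvd}. The upper bound stated there is $\min_q\rho_{q,max}$.
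Theorem~\ref{th:seq} gives that bound when all levels $\rho_{q,max}$ coincide.
In general it is false, as the next section shows.
\end{remark}

\section{Example}\label{sec:example}

Let $\dot x=u$, $x_0=3$, $\rho^\psi(x)=10-x^2$, and
\[
\theta=F_{[0,2]}\psi\wedge G_{[2,3]}\psi .
\]
For the first stage take $t_{1,*}=0$, $r_1=0$, $\rho_{1,max}=2$, and
$\gamma_1\equiv2$. Since $\rho^\psi(x_0)=1$, this stage is feasible and ends at
$\Delta_2=0$. For the second stage take $r_2=8$ and $\rho_{2,max}=9$. It is
feasible because $T_2=2>\Delta_2$. By \eqref{eq:stage}, $\rho^\psi(x(t))>8$ on
$[2,3]$. The time $t=2$ belongs to both windows, so
\[
\rho^\theta(x,0)>8>2=\min(\rho_{1,max},\rho_{2,max}).
\]
The second controller has raised the robustness of the first task after that
task's funnel was switched off.

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of \cite{lvd}, the funnel theorem reduces to the identity
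\eqref{eq:avg}. Concavity and full actuation bound the averaged signal, and the
resulting bound on the transformed error gives global existence, the funnel
constraint, and a bounded input. Satisfaction of feasible atomic and sequential
formulas then follows from the semantics and a finite induction.

\end{document}
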